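\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\dent}{\mathsf{h}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\set}{\mathcal{S}}
\newcommand{\step}[2]{\stackrel{\textnormal{#1}}{#2}}
\allowdisplaybreaks

\begin{document}

\title{A Gaussian Multiway Relay Channel with\\ Many Locally Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the lossless exchange of correlated discrete sources over a full-duplex Gaussian multiway relay channel, in the limit of many users with total power $P$. We define a class of \emph{local} sources, which contains every finite-alphabet stationary random field with positive entropy rate. For these sources we find the largest source entropy that can be exchanged per channel use, up to a gap that vanishes as $P\to\infty$, uniformly in the relay power. It is the value for independent sources with power $gP$, where the gain $g$ depends only on source entropies. For a mixing Markov chain, $g$ is the marginal entropy divided by the entropy rate. If the dependence has finite range and the relay power is unconstrained, then the gap is zero above an explicit (very large) power threshold. Strict source-channel separation forfeits the whole gain, even for some sources for which it is optimal on the finite-field channel.
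\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a \emph{multiway relay channel}, users who cannot hear one another pool their data through a single relay~\cite{gunduz,ongawgn}. Ong and Timo~\cite{ongtimo}, building on Ong et al.~\cite{ong3}, asked how many channel uses per source symbol this takes when the data are correlated. For additive channels over a finite field, they found the answer for a class of sources $\mathcal{P}^*$ and showed that strict source-channel separation attains it. They proposed the finite-field model as a step towards the Gaussian one. This paper takes up the Gaussian problem in the following form:
\begin{itemize}
\item A large number $L$ of users observe the components of a discrete memoryless source $W=(W_1,\ldots,W_L)$, and each user must recover all of them.
\item The uplink and downlink have additive Gaussian noise. The users share a total power $P$, and they may adapt their signals to what they hear from the relay.
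\end{itemize}

On a finite field, independent uniform inputs already saturate the uplink, so correlation only saves bits. On a Gaussian uplink it can also save power, because correlated inputs add coherently. The difficulty is to get both savings at once: compressing the data to their joint entropy leaves nearly independent indices. Converses are also harder. The cut-set bound lets all users beamform, so it admits a received power of order $LP$ and says nothing about the uplink as $L\to\infty$.

We show that both savings are available at high power, and we determine the second one. Let $\kappa^*$ be the optimal source-channel rate and $C_0$ the downlink capacity, and let $\C$ be the inverse of the function $c\mapsto 2\sinh^2(c)/c$. For a class of sources that we call local,
\begin{equation}\label{eq:law}
\frac{H(W)}{\kappa^*}\approx\min\big\{\C(gP),\,C_0\big\},
\end{equation}
with an error that vanishes when $L\to\infty$ and then $P\to\infty$. The gain $g$ is a function of the source entropies. For mixing Markov chains and for sources with finite-range dependence, it is the limit of $\sum_\ell H(W_\ell)/H(W)$. For these sources, correlation multiplies the power by the same factor by which it compresses the data.

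The closest earlier results concern the Gaussian multiple-access channel with perfect feedback and \emph{independent} messages. Ozarow~\cite{ozarow} solved the two-user case. Kramer~\cite{kramer02} gave linear codes for more users, and control-theoretic treatments followed~\cite{elia,ardestanizadeh}. Sula, Gastpar and Kramer~\cite{sula} found the sum capacity for equal powers, using the dependence-balance method of Hekstra and Willems~\cite{hekstra}; see also~\cite{gohari}. The function $\C$ is the many-user limit of that capacity, studied by Kramer~\cite{kramer21}.

For correlated sources, Cover, El Gamal and Salehi~\cite{ces} showed that separation can fail on a multiple-access channel. Murugan et al.~\cite{murugan} and Ong and Motani~\cite{ongmotani} gave achievable schemes in which users decode one another's data and then cooperate, and we use this idea too. Lapidoth and Tinguely~\cite{lapidoth} treated lossy transmission of two Gaussian sources with feedback. We know of no earlier result that identifies the gain $g$.

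Section~\ref{sec:rate} gives lower and upper bounds on $\kappa^*$ for finite $L$. The lower bound combines dependence balance with an inequality proved by optimal transport. The upper bound converts the source into messages known to small groups of users. It then sends them with a linear feedback code that uses groups of different sizes with equal efficiency.

Section~\ref{sec:local} contains the main results. Theorem~\ref{thm:main} proves~\eqref{eq:law} for local sources. Theorem~\ref{thm:exact} shows that~\eqref{eq:law} is exact as $L\to\infty$ at every power above a threshold, provided that the dependence has finite range and the relay power is unconstrained.

Section~\ref{sec:stationary} shows that stationary sources with positive entropy rate are local, evaluates $g$, and gives the cost of separation.

\section{Optimal Source-Channel Rate}\label{sec:rate}

\subsection{Notation}

Logarithms are natural. We write $[a,b]$ for the integers from $a$ to $b$ when it indexes a set, $W_\set:=(W_\ell:\ell\in\set)$, and $W_{<\ell}:=W_{[1,\ell-1]}$. Differential entropy is $\dent(\cdot)$, and $\bm{b}^\dagger$ is the conjugate transpose of $\bm{b}$. Let
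\begin{equation*}
\Pi(c):=\frac{2\sinh^2 c}{c}=(e^{2c}-1)\,\frac{1-e^{-2c}}{2c},\qquad \C:=\Pi^{-1}.
\end{equation*}
The derivative of $\log\Pi$ is $2\coth c-1/c$, which exceeds $1$ and tends to $2$. Also $\Pi(c)\le e^{2c}-1$. Hence $\C$ is increasing, and
\begin{equation}\label{eq:Cfacts}
\C(x)\ge\tfrac12\log(1+x),\qquad \C(ax)\le \C(x)+\log a\quad(a\ge1).
\end{equation}
Moreover, $\C(x)\sim x/2$ as $x\to0$, and $\C(x)=\frac12\log(x\log x)+o(1)$ as $x\to\infty$.

\subsection{Source and channel models}

The source $W=(W_1,\ldots,W_L)\sim p$ has finite alphabets $\mathcal{W}_\ell$ and $H(W)>0$. It is drawn $m$ times independently, and user $\ell$ observes the resulting string $\bm{W}_\ell\in\mathcal{W}_\ell^m$. At time $t$, user $\ell$ sends $X_{\ell,t}\in\mathbb{R}$ and the relay sends $V_t\in\mathbb{R}$. The relay and user $\ell$ respectively receive
\begin{equation*}
U_t=X_{1,t}+\cdots+X_{L,t}+Z_t\qquad\text{and}\qquad Y_{\ell,t}=V_t+N_{\ell,t},
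\end{equation*}
where the noises are independent standard normal variables.

\subsection{Codes for full data exchange}

As in~\cite{ongtimo}, an $(m,n)$-code uses the channel $n$ times. The input $X_{\ell,t}$ is a function of $(\bm{W}_\ell,Y_{\ell,1},\ldots,Y_{\ell,t-1})$, and $V_t$ is a function of $(U_1,\ldots,U_{t-1})$. We require
\begin{equation*}
\frac1n\sum_{t=1}^n\sum_{\ell=1}^L\E X_{\ell,t}^2\le P\qquad\text{and}\qquad\frac1n\sum_{t=1}^n\E V_t^2\le P_0,
\end{equation*}
and we put $C_0:=\frac12\log(1+P_0)$. The value $P_0=\infty$ means that the relay power is unconstrained. Each user $\ell$ estimates $\bm{W}:=(\bm{W}_1,\ldots,\bm{W}_L)$ from $\bm{W}_\ell$ and $\bm{Y}_\ell$, and $\mathsf{P}_{\text e}$ is the probability that some estimate is wrong.

\subsection{Bounds on the optimal source-channel rate $\kappa^*$}

\begin{definition}
A rate $\kappa$ is \emph{achievable} if, for every $\epsilon>0$, some $(m,n)$-code has $m\ge1/\epsilon$, $n/m\le\kappa$ and $\mathsf{P}_{\text e}\le\epsilon$. The infimum of the achievable rates is $\kappa^*$. The \emph{optimal throughput} is $\rho^*:=H(W)/\kappa^*$.
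\end{definition}

\begin{theorem}\label{thm:lower}
Let $Q$ be any finite-valued variable jointly distributed with $W$, and let $\ell$ satisfy $H(W|Q,W_\ell)>0$. Then
\begin{equation*}
\kappa^*\ge\max\left\{\frac{H(W|W_\ell)}{C_0},\ \frac{H(W|Q,W_\ell)}{\C(g_QP)}\right\},
\qquad\text{where}\quad g_Q:=\frac{\sum_{j}H(W_j|Q)}{H(W|Q,W_\ell)}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

For the upper bound, number the users in any order and give each user $\ell$ a set of \emph{helpers} $\N_\ell\subseteq[\ell,L]$ that contains $\ell$. The \emph{load} of user $j$ is
\begin{equation}\label{eq:load}
h_j:=\sum_{\ell:\,j\in\N_\ell}I(W_\ell;W_j|W_{<\ell}).
\end{equation}
It will be the amount of data that user $j$ helps to send. By the chain rule, $h_j\le H(W_j)$. Define
\begin{equation*}
g_d=g_d(p):=\max\ \frac{h_1+\cdots+h_L}{H(W)},
\end{equation*}
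where the maximum is over all orders and all helper sets of size at most $d$. Then $g_d$ is nondecreasing in $d$, and
\begin{equation}\label{eq:grange}
1\le g_d\le\min\Big\{d,\ \sum\nolimits_jH(W_j)/H(W)\Big\}.
\end{equation}
Put $c_1:=0$, and $c_d:=16d^2$ for $d\ge2$.

\begin{theorem}\label{thm:upper}
For every $d\ge1$ and $\epsilon>0$ there are $\delta>0$ and $K<\infty$ with the following property. Take any $L$, $p$, $P$ and $P_0$, let $c:=\min\{\C(g_dP),C_0\}$, and suppose that
\begin{equation}\label{eq:small}
(1+c)\max_\ell H(W_\ell)\le\delta H(W).
\end{equation}
If either (i) $P_0=\infty$ and $c\ge c_d$, or (ii) $c\ge K$, then
\begin{equation*}
\rho^*\ge c-\epsilon .
\end{equation*}
Moreover, user $j$ needs power at most $Ph_j/\sum_ih_i$, where the loads are those attaining $g_d$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{When Theorem~\ref{thm:lower} meets Theorem~\ref{thm:upper}}

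The two bounds are close when the users can be cut into small blocks with little dependence between blocks. For an ordered partition $\A=(\A_1,\A_2,\ldots)$ of $[1,L]$, let $\A_{<i}:=\A_1\cup\cdots\cup\A_{i-1}$ and
\begin{equation*}
\tau(\A):=\frac{\sum_iH(W_{\A_i})-H(W)}{H(W)},\qquad
\gamma(\A):=\frac{\sum_i\sum_{j\in\A_i}H(W_j|W_{\A_{<i}})}{H(W)}.
\end{equation*}

\begin{lemma}\label{lem:partition}
Suppose that the blocks of $\A$ have size at most $b$. Then
\begin{equation}\label{eq:sandwich}
\gamma(\A)\le g_b\qquad\text{and}\qquad g_d\le\gamma(\A)+d\,\tau(\A)\quad\text{for all }d.
\end{equation}
If $\theta:=\tau(\A)+H(W_1)/H(W)<1$, then
\begin{equation}\label{eq:partconv}
\rho^*\le\frac1{1-\theta}\min\left\{\C\Big(\frac{g_bP}{1-\theta}\Big),\ C_0\right\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Number the users block by block, and let $\N_\ell$ consist of $\ell$ and the later members of its block. The chain rule gives $h_j=H(W_j|W_{\A_{<i}})$ for $j\in\A_i$. Hence $\gamma(\A)\le g_b$.

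We next use the copy construction of Zhang and Yeung~\cite{zhangyeung}. Given $W$, draw $Q_1,Q_2,\ldots$ independently, where $Q_i$ follows the conditional law of $W_{\A_{<i}}$ given $W_{\A_i}$. Then $(Q_i,W_{\A_i})$ has the same law as $(W_{\A_{<i}},W_{\A_i})$. For $Q=(Q_1,Q_2,\ldots)$, therefore,
\begin{equation}\label{eq:copy}
\sum_jH(W_j|Q)\le\gamma(\A)H(W),\qquad
I(W;Q)\le\sum_iI(W_{\A_i};Q_i)=\tau(\A)H(W).
\end{equation}
In any order of the users,
\begin{equation*}
I(W_\ell;W_j|W_{<\ell})\le I(W_\ell;W_j|W_{<\ell},Q)+I(W_\ell;Q|W_{<\ell}).
\end{equation*}
Summing over $\ell$ and $j\in\N_\ell$ gives $g_dH(W)\le\sum_jH(W_j|Q)+d\,I(W;Q)$, which completes~\eqref{eq:sandwich}. Finally, \eqref{eq:copy} gives $H(W|W_1)\ge H(W|Q,W_1)\ge(1-\theta)H(W)$ and $g_Q\le g_b/(1-\theta)$. Theorem~\ref{thm:lower} now yields~\eqref{eq:partconv}.
\end{IEEEproof}

\section{Local Sources --- A Class for Which the Bounds Meet}\label{sec:local}

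Consider a sequence of sources $p_L$ with $L\to\infty$ users, and write $\rho_L^*$ for the optimal throughput. We assume that no user dominates the entropy: for some constant $\Gamma$,
\begin{equation}\label{eq:spread}
\max_\ell H(W_\ell)\le\Gamma H(W)/L\quad\text{for all }L.
\end{equation}
Let $\tau_d(p)$ be the least value of $\tau(\A)$ over partitions with blocks of size at most $d$.

\begin{definition}
A sequence satisfying~\eqref{eq:spread} is \emph{local with gain $g$} if
\begin{equation*}
\lim_{d\to\infty}\limsup_{L\to\infty}\tau_d(p_L)=0
\qquad\text{and}\qquad
\lim_{d\to\infty}\liminf_{L\to\infty}g_d(p_L)=\lim_{d\to\infty}\limsup_{L\to\infty}g_d(p_L)=g.
\end{equation*}
\end{definition}

The first condition says that compressing bounded blocks separately wastes little. The second always holds along a subsequence, by a diagonal argument, because $1\le g_d\le\Gamma$.

\begin{theorem}\label{thm:main}
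Let $(p_L)$ be local with gain $g$.
\begin{enumerate}
\item[(a)] For all $P$ and $P_0$,
\begin{equation*}
\limsup_{L\to\infty}\rho^*_L\le\min\{\C(gP),C_0\}.
\end{equation*}
\item[(b)] For every $\epsilon>0$ there is a $P_\epsilon$ such that, for all $P\ge P_\epsilon$ and all $P_0\in(0,\infty]$,
\begin{equation*}
\liminf_{L\to\infty}\rho^*_L\ge\min\{\C(gP),C_0\}-\epsilon.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (a), apply~\eqref{eq:partconv} to a partition attaining $\tau_b(p_L)$. Let $L\to\infty$ and then $b\to\infty$.

For (b), choose $d$ so that $g_d(p_L)\ge ge^{-\epsilon/2}$ for all large $L$. Then $\C(g_dP)\ge\C(gP)-\epsilon/2$ by~\eqref{eq:Cfacts}. Take $K$ from Theorem~\ref{thm:upper} for $d$ and $\epsilon/2$, and put $P_\epsilon:=e^{2K}-1$.

Suppose first that $C_0\ge K$. Then $c\ge K$ by~\eqref{eq:Cfacts}. Condition~\eqref{eq:small} holds for large $L$, by~\eqref{eq:spread} and $c\le\C(dP)$. So Theorem~\ref{thm:upper} gives the claim.

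Otherwise $C_0<\frac12\log(1+P)$. The users take turns to send Slepian--Wolf indices~\cite{sw} at power $P$, and the relay decodes and broadcasts them. This gives $\rho^*_L\ge C_0$.
\end{IEEEproof}

For finite-range dependence and an unconstrained relay, the gap in Theorem~\ref{thm:main} closes at a finite power. The next theorem allows $P$ to depend on $L$, so it covers both a fixed total power and a fixed power per user.

\begin{theorem}\label{thm:exact}
Fix $d$. Suppose that $(p_L)$ satisfies~\eqref{eq:spread} and that each $W_j$ is independent of $W_{[1,j-d]}$. Let
\begin{equation*}
g^{(L)}:=\frac{H(W_1)+\cdots+H(W_L)}{H(W_1,\ldots,W_L)}.
\end{equation*}
If $P_0=\infty$, $\C(g^{(L)}P)\ge c_d$ and $\log(1+P)=o(L)$, then
\begin{equation*}
\kappa^*=\frac{H(W)}{\C(g^{(L)}P)+o(1)}\qquad\text{as }L\to\infty.
\end{equation*}
If the entropies $H(W_j)$ are equal, this also holds when each user is limited to power $P/L$.
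\end{theorem}
\begin{IEEEproof}
Take $\N_\ell=[\ell,\ell+d-1]\cap[1,L]$. Then $h_j=H(W_j|W_{[1,j-d]})=H(W_j)$, so $g_d=g^{(L)}$ by~\eqref{eq:grange}. By~\eqref{eq:Cfacts}, $c=\C(g^{(L)}P)$ is $o(L)$. Hence, for each $\epsilon$, condition~\eqref{eq:small} holds for large $L$, and Theorem~\ref{thm:upper} gives $\rho_L^*\ge c-o(1)$. Equal marginal entropies give equal loads and so equal powers.

Conversely, Theorem~\ref{thm:lower} with constant $Q$, together with~\eqref{eq:Cfacts} and~\eqref{eq:spread}, gives
\begin{equation*}
\rho_L^*\le\frac{c-\log(1-\Gamma/L)}{1-\Gamma/L}=c+o(1).
\end{equation*}
\end{IEEEproof}

We have not optimised the threshold $c_d$. Some threshold is necessary, as the next example shows.

\begin{example}\label{ex:low}
Let $A_\ell$ and $B_\ell$ be independent uniform bits, and let $W_\ell=(A_\ell,B_\ell,B_{\ell-1},B_{\ell-2},B_{\ell-3})$. Theorem~\ref{thm:exact} applies with $d=4$ and $g^{(L)}\to5/2$. Taking $Q$ to be the collection of all the $B_\ell$ in Theorem~\ref{thm:lower} gives $\limsup\rho_L^*\le2\,\C(P)$. For small $P$ this is less than $\C(5P/2)$.
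\end{example}

\section{Stationary Sources and the Cost of Separation}\label{sec:stationary}

\subsection{Stationary sources}

\begin{proposition}\label{prop:stationary}
Let the users observe a finite-alphabet stationary random field on $\mathbb{Z}^k$ at the sites of a growing cube. If the entropy rate $\bar H$ is positive, then the sequence of sources is local. For $k=1$ its gain is
\begin{equation}\label{eq:gstat}
g=\frac{\lim_{i\to\infty}H(W_0|W_{-i},W_{-i-1},\ldots)}{H(W_0|W_{-1},W_{-2},\ldots)}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Condition~\eqref{eq:spread} holds because $H(W)/L\to\bar H$. Tile $\mathbb{Z}^k$ by cubes of side $b$ in lexicographic order, and let $\A$ be the induced partition of the users. As $L\to\infty$, all but a vanishing fraction of the tiles are far from the boundary. By stationarity and martingale convergence,
\begin{equation*}
\tau(\A)\to\tau^{(b)}:=\frac{H(W_{[1,b]^k})}{b^k\bar H}-1,\qquad
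\gamma(\A)\to\gamma^{(b)}:=\frac1{b^k\bar H}\sum_{j\in[1,b]^k}H(W_j|W_{\mathcal{E}}),
\end{equation*}
where $\mathcal{E}$ is the union of the tiles of $\mathbb{Z}^k$ that precede $[1,b]^k$. We have $\tau^{(b)}\to0$ as $b\to\infty$. So~\eqref{eq:sandwich} gives
\begin{equation*}
\limsup_b\gamma^{(b)}\le\lim_d\liminf_Lg_d\le\lim_d\limsup_Lg_d\le\liminf_b\gamma^{(b)}.
\end{equation*}
The sequence is therefore local with $g=\lim_b\gamma^{(b)}$. For $k=1$, $\bar H\gamma^{(b)}$ is the average of the first $b$ terms of the nondecreasing sequence in the numerator of~\eqref{eq:gstat}.
\end{IEEEproof}

\begin{example}\label{ex:markov}
A stationary, irreducible, aperiodic Markov chain with $\bar H>0$ has $g=H(W_1)/H(W_2|W_1)$. For a symmetric binary chain that changes state with probability $0.01$, this is about $12.4$, or $10.9$~dB.
\end{example}

\begin{example}
Consider the sensors of~\cite{ongtimo} with equal noise levels: $W_\ell=B\oplus E_\ell$, where the errors $E_\ell$ are iid, not constant, and independent of the event $B$. The sequence is exchangeable, so all the entropies in~\eqref{eq:gstat} agree and $g=1$. If $P_0=\infty$, then Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:upper} with $d=1$ give $\rho_L^*\to\C(P)$ for every $P$. Correlation through one common event brings no power gain in the limit, however accurate the sensors are.
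\end{example}

\subsection{Strict separation}

Following~\cite{ongtimo}, let $\mathcal{R}(p)$ be the set of nonnegative tuples $\bm{r}$ with $\sum_{j\in\set}r_j\ge H(W_\set|W_{\set^{\text c}})$ for all strict subsets $\set\subset[1,L]$. A \emph{strictly separated} scheme compresses the sources at rates $\bm{r}\in\mathcal{R}(p)$. It then applies a channel code, which may use feedback, that is reliable for independent uniform messages of rates $\bm{r}/\kappa$.

\begin{proposition}\label{prop:separation}
Every strictly separated scheme has $\kappa\ge H(W|W_1)/\C(P)$.
\end{proposition}
\begin{IEEEproof}
Run the proof of Theorem~\ref{thm:lower} with the independent messages in place of the $\bm{W}_j$, with $\ell=1$, and with $\bm{Q}$ equal to the first message. Then $g_Q=1$, so $\kappa\,\C(P)\ge\sum_{j\ne1}r_j\ge H(W|W_1)$.
\end{IEEEproof}

Under~\eqref{eq:spread}, separation thus has limiting throughput at most $\C(P)$. Now take a local source with $g>1$ and a downlink with $C_0\ge\C(gP)$. By Theorem~\ref{thm:main}, separation loses at least $\frac12\log g-o(1)$ nats per channel use as $P\to\infty$. This is a factor $g$ in power.

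The loss occurs inside the class $\mathcal{P}^*$ of~\cite{ongtimo}. That class consists of the sources for which some $\bm{r}\in\mathcal{R}(p)$ meets every constraint with $|\set|=L-1$ with equality. For the chain in Example~\ref{ex:markov}, take $r_j=\bar H$ for all $j$. Any strict subset $\set$ can be listed so that each member is adjacent to an earlier member or to an index outside $\set$. The chain rule then gives $H(W_\set|W_{\set^{\text c}})\le|\set|\bar H$. Also $H(W|W_\ell)=(L-1)\bar H$, so the chain lies in $\mathcal{P}^*$.

\section{Summary and Conclusions}

With many users and high power, local correlation acts on the Gaussian multiway relay channel as a power gain $g$, in addition to its usual saving in bits (Theorem~\ref{thm:main}). With finite-range dependence and an unconstrained relay, this description is asymptotically exact in $L$ at every power above a threshold (Theorem~\ref{thm:exact}). Strict separation obtains none of the gain (Proposition~\ref{prop:separation}).

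We have not determined $\kappa^*$ for a fixed number of users, for general non-local sources, or at low power. Example~\ref{ex:low} shows that the last case needs a different formula.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A preliminary lemma}

The next lemma replaces the Gaussian-optimality step of~\cite{sula}. Its proof uses monotone transport to a normal law, a device familiar from~\cite{talagrand,rioul}.

\begin{lemma}\label{lem:transport}
Let $X_1,\ldots,X_L$ be arbitrarily dependent real variables with finitely many values. Let $S=\sum_jX_j$ and $U=S+Z$, where $Z$ is an independent standard normal variable. Then
\begin{equation*}
2\sinh I(S;U)\le\sum_j\sqrt{2\,\E[X_j^2]\,I(X_j;U)}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $f$ be the density of $U$. Put $T(u):=\Phi^{-1}(\E\,\Phi(u-S))$. This is a smooth increasing bijection of $\mathbb{R}$ with $|T(u)-u|\le\max|S|$. The variable $G:=T(U)$ is standard normal, and $T'=f/\varphi(T)$. The function $\varphi\circ\Phi^{-1}$ is concave, since its derivative is $-\Phi^{-1}$. Jensen's inequality therefore gives $f(u)=\E\varphi(u-S)\le\varphi(T(u))$. Hence
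\begin{equation*}
-\log T'\ge0\qquad\text{and}\qquad\E[-\log T'(U)]=\dent(U)-\dent(G)=I(S;U).
\end{equation*}
Gaussian integration by parts, first in $G$ and then in $Z$, gives
\begin{equation*}
\E[UG]=\E[T^{-1}(G)\,G]=\E[1/T'(U)],\qquad\E[ZG]=\E[T'(U)].
\end{equation*}
Subtracting, and using the convexity of $\sinh$ on $[0,\infty)$,
\begin{equation*}
\sum_j\E[X_jG]=\E[SG]=2\,\E\sinh\big(-\log T'(U)\big)\ge2\sinh I(S;U).
\end{equation*}
A law with mean $\mu$ has divergence at least $\mu^2/2$ from the standard normal law. So $I(X_j;U)=I(X_j;G)\ge\frac12\E[(\E[G|X_j])^2]$. The Cauchy--Schwarz inequality now bounds $\E[X_jG]$ by $\sqrt{2\E[X_j^2]I(X_j;U)}$.
\end{IEEEproof}

\subsection{Proof of the theorem}

Take a code with $m\ge1/\epsilon$, $n/m\le\kappa$ and $\mathsf{P}_{\text e}\le\epsilon$. Generate $\bm{Q}$ from $\bm{W}$ symbol by symbol. Let $F_t$ consist of $\bm{Q}$, $\bm{W}_\ell$, all the downlink noises, and $U_1,\ldots,U_{t-1}$. Given $F_t$, the input $X_{j,t}$ is a function of $\bm{W}_j$, and $Z_t$ is independent of $(\bm{W},F_t)$. Put $S_t:=\sum_jX_{j,t}$.

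Since $F_{n+1}$ determines $\bm{Y}_\ell$, Fano's inequality gives
\begin{equation}\label{eq:fano}
\sum_tI(S_t;U_t|F_t)=I(\bm{W};\bm{U}|F_1)\ge mH',\qquad H':=H(W|Q,W_\ell)-\epsilon',
\end{equation}
where $\epsilon':=\epsilon(\log2+\sum_j\log|\mathcal{W}_j|)$. Take $\epsilon$ so small that $H'>0$, and put $c:=mH'/n$. Then
\begin{align*}
2n\sinh c&\step{a}{\le}\sum_{t,j}\sqrt{2\,\E[X_{j,t}^2]\,I(X_{j,t};U_t|F_t)}
\step{b}{\le}\Big(2nP\sum_{t,j}I(X_{j,t};U_t|F_t)\Big)^{1/2}
\step{c}{\le}\Big(2nPm\sum_jH(W_j|Q)\Big)^{1/2}.
\end{align*}
Notes:
\begin{enumerate}
\item[a.] Apply Lemma~\ref{lem:transport} for each value of $F_t$ and average. Use Jensen's inequality and~\eqref{eq:fano} on the left, and Cauchy--Schwarz on the right.
\item[b.] Use Cauchy--Schwarz and the power constraint.
\item[c.] This is the dependence-balance step: $\sum_tI(X_{j,t};U_t|F_t)\le\sum_tI(\bm{W}_j;U_t|F_t)\le H(\bm{W}_j|\bm{Q})$.
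\end{enumerate}
Squaring gives $\Pi(c)\le P\sum_jH(W_j|Q)/H'$. Since $\kappa\ge H'/c$, letting $\epsilon\to0$ proves the second bound in the theorem. The first follows from
\begin{equation*}
m\big(H(W|W_\ell)-\epsilon'\big)\le I(\bm{W};\bm{Y}_\ell|\bm{W}_\ell)\le\sum_t\big(\dent(Y_{\ell,t})-\dent(N_{\ell,t})\big)\le nC_0.\tag*{$\blacksquare$}
\end{equation*}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{A channel code for common messages}

Consider finitely many messages. Message $a$ has a \emph{share} $\lambda_a>0$ of the total rate, with $\sum_a\lambda_a=1$. It is known to a nonempty set of users $\K_a$, its \emph{audience}. Put
\begin{equation*}
\bar k:=\sum_a\lambda_a|\K_a|,\qquad z_j:=\sum_{a:\,j\in\K_a}\lambda_a.
\end{equation*}
For $\Delta>0$, let $\xi(\Delta):=\dent(Z+E)-\log\Delta$, where $E$ is uniform on $(-\Delta/2,\Delta/2)$ and independent of the standard normal $Z$. Since $\xi(\Delta)=\dent(E/\Delta+Z/\Delta)$, dominated convergence gives $\xi(\Delta)\to0$ as $\Delta\to\infty$.

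\begin{lemma}\label{lem:common}
For every $d\ge1$ and $\epsilon\in(0,1)$ there is a $\delta>0$ with the following property. Suppose that all $|\K_a|\le d$, that $c>0$ and $c\ge c_d-1$, and that $(1+c)\max_jz_j\le\delta$. Let $\sigma\ge0$, $\Delta>0$ and $s^2:=1+\sigma^2+\Delta^2/12$. If
\begin{equation}\label{eq:commonrates}
0<\rho<c-\epsilon+\tfrac12\log(1+\sigma^2)\qquad\text{and}\qquad C_0>c+\log s+\xi(\Delta),
\end{equation}
then codes with common randomness deliver messages of rates $\lambda_a\rho$ to all users. The error probability vanishes with the block length, uniformly in the messages. For every outcome, the relay meets its power constraint and user $j$ has power at most
\begin{equation}\label{eq:commonpower}
z_j\big(\sigma^2+e^{4\epsilon}s^2\,\Pi(c)/\bar k^2\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:common}.
\end{IEEEproof}

\subsection{Converting the source into common messages}

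Fix an order and helper sets that attain $g_d$, and let $\zeta>0$ be small. Hash $\bm{W}_\ell$ at random to a string of $m(1+\zeta)H(W_\ell|W_{<\ell})$ nats. For each $j\in\N_\ell$, cut this string at position
\begin{equation*}
m(1+\zeta)H(W_\ell|W_{<\ell},W_j).
\end{equation*}
The nonempty pieces are our messages. The audience of a piece consists of those $j\in\N_\ell$ whose cut is at or before its start, and it always contains $\ell$. User $j\in\N_\ell$ is in the audience for $m(1+\zeta)I(W_\ell;W_j|W_{<\ell})$ nats of the string. Hence
\begin{equation*}
z_j=h_j/H(W)\qquad\text{and}\qquad\bar k=g_d.
\end{equation*}

Number the pieces $a=1,2,\ldots$ by $\ell$ and then by position. Suppose that piece $a$ comes from $\bm{W}_\ell$ and that all users know the earlier pieces. By the Slepian--Wolf theorem~\cite{sw}, they can all decode $\bm{W}_1,\ldots,\bm{W}_{\ell-1}$ in turn. Each $j\in\K_a$ can also decode $\bm{W}_\ell$, from $\bm{W}_j$ and the part of the string before its cut. (If a conditional entropy is zero, no hash is needed.) So the whole audience can compute piece $a$.

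Now take many independent source blocks. In channel block $b$, use Lemma~\ref{lem:common} to send piece $a$ of source block $b-a+1$, for all $a$ at once. The start and end of this pipeline cost a vanishing fraction of the time. The error probability vanishes as $m\to\infty$, so some value of the common randomness gives a good deterministic code. Letting $\zeta\to0$ shows that $\rho^*\ge\rho$ whenever Lemma~\ref{lem:common} delivers total rate $\rho$ within the power budget.

\subsection{Choice of parameters}

Let $c$ be as in the theorem and let $\epsilon\le1/10$. We apply Lemma~\ref{lem:common} with a value $\tilde c\le c$ in place of $c$. Its condition on the $z_j$ follows from~\eqref{eq:small}. Since $\Pi(c)\le g_dP$ and $g_d\le d$, the power~\eqref{eq:commonpower} is at most $Pz_j/g_d=Ph_j/\sum_ih_i$ provided that
\begin{equation}\label{eq:budget}
d^2\sigma^2+e^{4\epsilon}s^2\,\Pi(\tilde c)\le\Pi(c).
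\end{equation}

\emph{Case (i).} We may assume $c>6\epsilon$. Take $\sigma=0$, choose $\Delta$ so that $s^2=e^\epsilon$, and put $\tilde c=c-5\epsilon\ge c_d-1$. Then~\eqref{eq:budget} holds because $(\log\Pi)'>1$. We obtain $\rho^*\ge c-6\epsilon$.

\emph{Case (ii).} Choose $\Delta$ with $\xi(\Delta)<\epsilon$, and then $\sigma$ with $s^2\le e^\epsilon(1+\sigma^2)$. Put $\tilde c=c-\frac12\log(1+\sigma^2)-3\epsilon$. Then $\tilde c+\log s+\xi(\Delta)<c\le C_0$. As $c\to\infty$, the ratio $\Pi(\tilde c)/\Pi(c)$ tends to $e^{-6\epsilon}/(1+\sigma^2)$. So there is a $K$, depending only on $d$ and $\epsilon$, such that $c\ge K$ implies both~\eqref{eq:budget} and $\tilde c>c_d$. We obtain $\rho^*\ge c-4\epsilon$.

Replacing $\epsilon$ by $\epsilon/6$ completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:common}}\label{app:common}

\subsection{Linear feedback codes}

A \emph{linear code} with $N$ \emph{slots} and $T$ steps consists of $\beta>0$ and vectors $\bm{b}_1,\ldots,\bm{b}_T\in\mathbb{C}^N$. Slot $i$ holds a circular complex normal variable $\theta_i$ of variance $1/\beta$, independently of the other slots. At step $t$ it sends $\bar b_{t,i}(\theta_i-\hat\theta_{t,i})$, where $\hat\theta_t$ is the linear least-squares estimate of $\theta$ from the past outputs. The output is the sum of these signals plus independent zero-mean noise of variance one, not necessarily Gaussian.

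Up to a known term, the output at step $t$ is $\bm{b}_t^\dagger\theta$ plus noise. The error covariance before step $t$ is therefore
\begin{equation*}
\bm{K}_t=\Big(\beta\bm{I}+\sum_{t'<t}\bm{b}_{t'}\bm{b}_{t'}^\dagger\Big)^{-1}.
\end{equation*}
Define the \emph{rate} and the \emph{power} of slot $i$ as
\begin{equation*}
\frac1{2T}\log\frac1{\beta(\bm{K}_{T+1})_{ii}}\qquad\text{and}\qquad\frac1T\sum_t|b_{t,i}|^2(\bm{K}_t)_{ii}.
\end{equation*}

A message with a larger audience can afford a larger amplitude. The next lemma is the main step of the construction: it provides slots with prescribed relative amplitudes $y$, at almost no loss against Lemma~\ref{lem:transport}.

\begin{lemma}\label{lem:linear}
Let $d\ge1$, $\epsilon,\chi\in(0,1)$, $c>0$ and $c\ge c_d-1$. Put $M:=\lceil20d(1+c)/\epsilon\rceil$ and $c':=(1-1/M)c$. Let $\nu$ be a probability law of mean one on the real interval $[1/d,d]$. Suppose that it is either a point mass, or has two atoms, each at distance at least $\chi$ from one. Then there is a linear code with $N\le16d^2M/\chi$ slots, in which slot $i$ is labelled by an atom $y(i)$ of $\nu$ and a number $r_i>0$, such that:
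\begin{enumerate}
\item[(a)] $\bm{b}_t^\dagger\bm{K}_t\bm{b}_t\le e^{2c}-1$ for every $t$;
\item[(b)] slot $i$ has rate greater than $r_i$, and $\sum_{i:\,y(i)=y}r_i=c'\nu(y)$ for each atom $y$;
\item[(c)] slot $i$ has power at most $e^{\epsilon}\,y(i)^2\,r_i\,\Pi(c)/c$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:linear}.
\end{IEEEproof}

\subsection{Assigning messages to slots}

Lay the messages along the unit interval in order of audience size, giving message $a$ length $\lambda_a$. Cut the interval into $J:=\lceil2d/\epsilon\rceil$ equal \emph{cells}. The \emph{size} of a cell is the least audience size occupying a positive length in it. Let $k_*$ be the mean size of the cells. Because the messages are sorted,
\begin{equation*}
k_*\ge\bar k-d/J\ge(1-\epsilon/2)\bar k\ge e^{-\epsilon}\bar k.
\end{equation*}
Give a cell of size $k$ the label $k/k_*$. The labels lie between $1/d$ and $d$ and have mean one. Since $Jk_*$ is an integer, each label equals one or differs from one by at least $\chi:=1/(Jd)$.

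The laws on the cells with mean label one form a polytope. Each of its vertices is supported on one cell of label one, or on two cells with labels on opposite sides of one. Write the uniform law as a mixture of vertices, and time-share the corresponding codes of Lemma~\ref{lem:linear} with the mixture weights. Each slot then belongs to a cell. After time-sharing, the $r_i$ of each cell add up to $c'/J$.

For a slot $i$, let $f_{i,a}$ be the fraction of its cell occupied by message $a$. A \emph{session} consists of $n_0$ parallel runs of one linear code. Each pair $(i,a)$ has a codebook of length $n_0$, with iid circular normal entries of variance $1/\beta$. It carries $2Tn_0r_if_{i,a}$ nats of message $a$. In each run, independently, slot $i$ is assigned to message $a$ with probability $f_{i,a}$, and $\theta_i$ is the corresponding symbol of the codeword for $(i,a)$. Thus $\theta$ has the required law and is independent of the assignment. One step will take two real channel uses, so message $a$ receives rate $c'\lambda_a\ge(c-\epsilon)\lambda_a$.

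\subsection{Transmission and decoding}

The signal of a slot assigned to $a$ is multiplied by $\sqrt2\,s$, and each member of $\K_a$ sends the fraction $1/|\K_a|$ of it. Let $S$ denote the sum of the slot signals in a real channel use.

We superimpose a second layer $X'$, formed from iid real normal codewords of variance $\sigma^2$. A fraction $\lambda_a$ of the runs in this layer belongs to message $a$ and is sent by one member of $\K_a$. It carries further data at a rate just below $\frac12\log(1+\sigma^2)$.

The relay receives $U=S+X'+Z$. With a fresh common dither $D$, uniform on $(-\Delta/2,\Delta/2)$, it rounds $(U+D)/\Delta$ to the nearest integer $\iota$ and broadcasts $\iota$. Every node then knows
\begin{equation*}
\hat U:=\Delta\iota-D=S+X'+Z+E.
\end{equation*}
The errors $E$ are iid uniform and independent of the codebooks, assignments and channel noise~\cite{zamirfeder}. The noise $X'+Z+E$ has variance $s^2$. Pairs of values of $\hat U/(\sqrt2\,s)$ therefore serve as the complex outputs of the linear code.

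In the random ensemble the runs of a session are iid. Since $\theta_i$ is normal, the outputs of a run carry at least $\log(1/(\beta(\bm{K}_{T+1})_{ii}))>2Tr_i$ nats about it. The memoryless channel seen by codebook $(i,a)$ thus has mutual information greater than $2Tr_if_{i,a}$ whenever $f_{i,a}>0$. By the channel coding theorem, every node decodes the first layer as $n_0\to\infty$, and so learns $S$.

The relay next decodes the second layer from $U-S=X'+Z$. The users know $\hat U-S=X'+Z+E$. They decode the second layer once the relay broadcasts random bin indices of it at any rate above
\begin{equation}\label{eq:binrate}
\tfrac12\log(1+\sigma^2)-I(X';X'+Z+E)\le\dent(Z+E)-\tfrac12\log(2\pi e).
\end{equation}
The inequality uses $\dent(X'+Z+E)\ge\dent(X'+Z)$. Together, the two layers support any $\rho$ in~\eqref{eq:commonrates}.

\subsection{Downlink rate}

The conditional probability of $\iota$ given $D$ is $\Delta$ times the density of $\hat U$ at $\Delta\iota-D$. Hence $H(\iota|D)=\dent(\hat U)-\log\Delta$. By Lemma~\ref{lem:linear}(a), the mean of $\E\hat U^2$ over the two channel uses of any step is at most $s^2e^{2c}$. The indices of that step, over all runs, can therefore be compressed given the dithers to any rate above
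\begin{equation}\label{eq:fbrate}
c+\log s+\tfrac12\log(2\pi e)-\log\Delta
\end{equation}
per channel use. The sum of~\eqref{eq:fbrate} and the right side of~\eqref{eq:binrate} is $c+\log s+\xi(\Delta)<C_0$.

One step of all the runs occupies a frame of $2n_0$ channel uses. Its indices are broadcast during the next frame with a point-to-point Gaussian code. We interleave two sessions frame by frame, so the uplink does not wait. Their bin indices are spread evenly over the frames of the next pair of sessions. Repeating a large fixed number of times makes the final delay negligible.

\subsection{Power}

Let $\mathcal{I}_j$ be the random set of slots of a run in which user $j$ transmits. The events $\{i\in\mathcal{I}_j\}$ are independent, and each has probability $\sum_{a:\,j\in\K_a}f_{i,a}\le Jz_j$. Hence $\E[\,|\mathcal{I}_j|\mid i\in\mathcal{I}_j]\le1+NJz_j$. We have $N\le336\,d^4J(1+c)/\epsilon$. So $NJz_j\le\epsilon$ if we choose
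\begin{equation*}
\delta:=\frac{\epsilon^2}{336\,d^4J^2}.
\end{equation*}

The squared modulus of a sum of $|\mathcal{I}_j|$ terms is at most $|\mathcal{I}_j|$ times the sum of their squared moduli. The slot signals are independent of the assignment, and any message assigned to slot $i$ has audience size at least $k_*y(i)$. By Lemma~\ref{lem:linear}(c), the expected first-layer power of user $j$ is at most
\begin{equation*}
(1+\epsilon)\,s^2e^{\epsilon}\,\frac{\Pi(c)}{c\,k_*^2}\sum_ir_i\,\mathbb{P}[i\in\mathcal{I}_j].
\end{equation*}
After time-sharing, the last sum averages to $c'z_j$. For $z_j>0$ the result is strictly less than $z_je^{4\epsilon}s^2\Pi(c)/\bar k^2$. The current second-layer symbol has mean zero and is independent of the current first-layer signal, so it adds at most $z_j\sigma^2$.

Finally, let each user fall silent rather than exceed the budget~\eqref{eq:commonpower}. By the law of large numbers over the runs, this happens with vanishing probability. \hfill$\blacksquare$

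\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

We first build a small code with one very strong coordinate and several very weak ones. We then dilute each coordinate with copies of a one-dimensional code until it has the required amplitude. The copies are mixed by Fourier modulation, as in Kramer's code~\cite{kramer02}.

\subsection{A code with extreme amplitudes}

\begin{lemma}\label{lem:poles}
Let $c>0$, let $w_1,\ldots,w_q>0$ sum to one, and put $\bm{u}:=(\sqrt{w_1},\ldots,\sqrt{w_q})^{\mathsf T}$. There is a matrix $\bm{A}=\mathrm{diag}(\alpha_1,\ldots,\alpha_q)$, with $|\alpha_v|=e^{-R_v}$ and $0<R_v<\infty$, such that $\bm{G}:=\sum_{j\ge1}\bm{A}^j\bm{u}\bm{u}^\dagger(\bm{A}^\dagger)^j$ is positive definite and
\begin{gather}
\sum_vR_v=c,\qquad\bm{u}^\dagger\bm{G}^{-1}\bm{u}=e^{2c}-1,\qquad(\bm{G}^{-1})_{vv}=\frac{2c\,\Pi(c)\,w_v}{1-e^{-2R_v}},\label{eq:G}\\
R_v\ge\frac{c+\log(2\min_iw_i)}{q}-\log4\quad\text{for all }v.\label{eq:Rmin}
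\end{gather}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:poles}.
\end{IEEEproof}

Put $\eta_v:=cw_v/R_v$. Suppose that $\nu$ has two atoms $y^-<1<y^+$, so that $d\ge2$. Apply Lemma~\ref{lem:poles} with $q=2d$ and $w_2=\cdots=w_q=1/(4d^2)$; then $w_1\ge3/4$. By~\eqref{eq:Rmin}, $R_v\ge(c-\vartheta)/(2d)$, where
\begin{equation*}
\vartheta:=\log(2d^2)+2d\log4\le3.82\,d\le\frac{16d^2-1}{4d}\le\frac c{4d}.
\end{equation*}
Hence $R_v\ge c/(4d)$ for all $v$. Also $R_1=c-\sum_{v\ge2}R_v\le c/(2d)+\vartheta\le3c/(4d)$. It follows that
\begin{equation*}
d\le\eta_1\le4d\qquad\text{and}\qquad\eta_v\le1/d\quad(v\ge2).
\end{equation*}
Put $y_1:=y^+$ and $y_v:=y^-$ for $v\ge2$, and define $\mu_v$ by
\begin{equation}\label{eq:mu}
\eta_v-1=\mu_v(y_v-1).
\end{equation}
Then $1\le\mu_v\le4d/\chi$. If instead $\nu$ is a point mass, take $q=1$ and $\eta_1=y_1=\mu_1=1$.

In both cases $\sum_v\mu_vR_v(y_v-1)=\sum_v(cw_v-R_v)=0$. A law on at most two given points is determined by its mean. So, with $\Sigma_0:=\sum_v\mu_vR_v$,
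\begin{equation}\label{eq:nu}
\sum_{v:\,y_v=y}\mu_vR_v/\Sigma_0=\nu(y).
\end{equation}
Let $M_v:=\lceil M\mu_v\rceil$, so that $M\mu_v\le M_v\le(M+1)\mu_v$. By~\eqref{eq:mu},
\begin{equation}\label{eq:ytilde}
\tilde y_v:=\frac{M\eta_v+(M_v-M)}{M_v}=1+(y_v-1)\frac{M\mu_v}{M_v}\le y_v+\frac1M.
\end{equation}

\subsection{Construction}

The code has $M_v$ slots of \emph{type} $v$, all labelled $y_v$. Thus $N=\sum_vM_v\le16d^2M/\chi$. In the space $\mathbb{C}^{M_v}$ spanned by the slots of type $v$, call the orthonormal discrete Fourier basis vectors the \emph{modes} of type $v$.

We schedule the vectors $\bm{b}_t$ with an auxiliary real clock $x$. A \emph{strand} is a pair $(\bm{A},\bm{u})$ from Lemma~\ref{lem:poles}, placed on its own set of modes, with a period $\omega$ and an offset $x_0\in[0,\omega)$. At clock time $x_j:=x_0+j\omega$, for each $j\in\mathbb{Z}$, it emits the vector
\begin{equation*}
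\bm{D}_j\bm{u},\qquad\text{where}\quad\bm{D}_j:=\mathrm{diag}(e^{R_vx_0/\omega})\,\bm{A}^{-j}.
\end{equation*}
The $v$-th diagonal entry of $\bm{D}_j$ has modulus $e^{R_vx_j/\omega}$. The sum of $\bm{b}\bm{b}^\dagger$ over the strand's emissions $\bm{b}$ before $x_j$ equals $\bm{D}_j\bm{G}\bm{D}_j^\dagger$. We use two kinds of strand:
\begin{itemize}
\item There are $M$ \emph{main} strands. They use the $q$-dimensional pair chosen above, with period one and offsets $0,1/M,\ldots,(M-1)/M$. The $v$-th coordinate of each is a mode of type $v$.
\item Each of the remaining $M_v-M$ modes of type $v$ carries a \emph{filler} strand. It uses the one-dimensional pair $(e^{-c},1)$, which satisfies~\eqref{eq:G}, with period $c/R_v$. The offsets of these fillers are equally spaced over that period.
\end{itemize}
On every mode of type $v$, the emitted amplitudes grow like $e^{R_vx}$.

Let $\bm{b}_1,\ldots,\bm{b}_T$ be the emissions with clock times in $[0,\Theta)$, in chronological order with ties broken arbitrarily. Let $\Omega(x)$ be the sum of $\bm{b}\bm{b}^\dagger$ over all emissions strictly before $x$, including those at negative times. Choose $\beta$ with $\beta\bm{I}\succeq\Omega(0)$. If $\bm{b}_t$ is emitted at time $x$, then
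\begin{equation}\label{eq:dominate}
\bm{K}_t\preceq\Omega(x)^{-1},\qquad\text{and likewise}\quad\bm{K}_{T+1}\preceq\Omega(\Theta)^{-1}.
\end{equation}

\subsection{Analysis}

In the basis of modes, $\Omega(x)$ is block diagonal with one block per strand. That block is $\bm{D}_j\bm{G}\bm{D}_j^\dagger$, where $x_j$ is the strand's first emission at or after $x$. So~\eqref{eq:dominate} and~\eqref{eq:G} give $\bm{b}_t^\dagger\bm{K}_t\bm{b}_t\le\bm{u}^\dagger\bm{G}^{-1}\bm{u}=e^{2c}-1$. This is (a).

For a slot $i$ of type $v$,
\begin{align}
(\Omega(x)^{-1})_{ii}
&\step{a}{\le}\frac{2c\,\Pi(c)\,e^{-2R_vx}}{M_v}\left(\frac{w_v}{1-e^{-2R_v/M}}+\frac1{1-e^{-2c/(M_v-M)}}\right)\notag\\
&\step{b}{\le}\Pi(c)\,e^{-2R_vx}\Big(\tilde y_v+\frac{4c}M\Big).\label{eq:slotvar}
\end{align}
Notes:
\begin{enumerate}
\item[a.] The modes of type $v$ belong to different strands, and their entries have modulus $M_v^{-1/2}$. The left side is therefore the average of the diagonal entries of $\Omega(x)^{-1}$ over these modes. The next emissions of the main strands, in order, occur no earlier than $x,x+1/M,\ldots,x+(M-1)/M$. Insert~\eqref{eq:G} and sum the geometric series to get the first term. The fillers give the second term in the same way; it is absent if $M_v=M$.
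\item[b.] Use $1/(1-e^{-z})\le1+1/z$, $w_v\le1$ and $M_v\ge M$.
\end{enumerate}

Let $\Theta\to\infty$, and put $\Sigma:=\sum_vM_vR_v$. Since $\sum_vR_v=c$,
\begin{equation*}
\frac T\Theta\to M+\sum_v(M_v-M)\frac{R_v}c=\frac\Sigma c.
\end{equation*}
By~\eqref{eq:dominate} and~\eqref{eq:slotvar}, the rate of slot $i$ is in the limit at least $\bar r_i:=cR_v/\Sigma$. Define
\begin{equation*}
r_i:=\frac{c'\mu_vR_v}{M_v\Sigma_0}.
\end{equation*}
Both $M_v/\mu_v$ and $\Sigma/\Sigma_0$ lie between $M$ and $M+1$. Hence
\begin{equation}\label{eq:ratio}
\frac{M-1}{M+1}\le\frac{r_i}{\bar r_i}\le1-\frac1{M^2}.
\end{equation}
With~\eqref{eq:nu}, this proves (b) for large $\Theta$.

Let $x(t)$ be the clock time of $\bm{b}_t$. A main emission has $|b_{t,i}|^2=e^{2R_vx(t)}w_v/M_v$. A filler emission of type $v$ has $|b_{t,i}|^2=e^{2R_vx(t)}/M_v$, and the other fillers have $b_{t,i}=0$. Therefore
\begin{equation*}
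\frac1T\sum_t|b_{t,i}|^2e^{-2R_vx(t)}\to\frac c\Sigma\cdot\frac{Mw_v+(M_v-M)R_v/c}{M_v}=\frac{\bar r_i\tilde y_v}c.
\end{equation*}
Combine this with~\eqref{eq:ytilde}, \eqref{eq:slotvar}, \eqref{eq:ratio} and $y_v\ge1/d$. The power of slot $i$ is in the limit at most
\begin{equation*}
\frac{\Pi(c)}c\,r_iy_v^2\cdot\frac{M+1}{M-1}\Big(1+\frac{4d(1+c)}M\Big)^2.
\end{equation*}
By the choice of $M$, the product of the last two factors is at most $e^{3\epsilon/20+8\epsilon/20}<e^\epsilon$. This proves (c) for large $\Theta$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:poles}}\label{app:poles}

\subsection{Choice of the $\alpha_v$}

Put $\Lambda:=e^{2c}-1$ and $m_j:=\sum_vw_v\alpha_v^j$. On the set where all $0<|\alpha_v|<1$, consider
\begin{equation*}
F:=\frac2\Lambda\sum_vw_v\log|\alpha_v|-\sum_{j\ge1}\frac{|m_j|^2}j
=\frac2\Lambda\sum_vw_v\log|\alpha_v|+\sum_{v,v'}w_vw_{v'}\log|1-\alpha_v\bar\alpha_{v'}|.
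\end{equation*}
Every term on the right is bounded above, and $F\to-\infty$ if any $|\alpha_v|$ tends to $0$ or $1$. So $F$ has a maximiser, which we fix. Define
\begin{equation*}
B(z):=2\sinh(c)\left(\frac1\Lambda-\sum_vw_v\frac{\bar\alpha_vz}{1-\bar\alpha_vz}\right).
\end{equation*}
The stationarity condition $\partial F/\partial\alpha_v=0$ says that $B(\alpha_v)=0$. The degree of the rational function $B$ is the number of distinct $\alpha_v$. These points are therefore all of its zeros, and they are simple.

We claim that the $\alpha_v$ are distinct. Suppose that $\alpha_1=\alpha_2=\alpha$. Move these two points to $\alpha_1'=\alpha+\zeta/w_1$ and $\alpha_2'=\alpha-\zeta/w_2$, and let $m_j'$ be the new moments. Near $\alpha$, put $\psi(z):=\Lambda^{-1}\log z-\sum_j\bar m_jz^j/j$. Then $\psi'(z)=B(z)/(2z\sinh c)$, so $\psi''(\alpha)\ne0$. The change in $F$ is
\begin{equation*}
2\,\mathrm{Re}\sum_{v=1}^2w_v\big(\psi(\alpha_v')-\psi(\alpha)\big)-\sum_j\frac{|m_j'-m_j|^2}j
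=\Big(\frac1{w_1}+\frac1{w_2}\Big)\mathrm{Re}\big(\psi''(\alpha)\zeta^2\big)+O(|\zeta|^3),
\end{equation*}
because the terms linear in $\zeta$ cancel and the sum over $j$ is $O(|\zeta|^4)$. A suitable small $\zeta$ makes this positive, contradicting maximality.

\subsection{Proof of~\eqref{eq:G}}

The $\alpha_v$ are distinct and nonzero, so the vectors $\bm{A}\bm{u},\ldots,\bm{A}^q\bm{u}$ span $\mathbb{C}^q$ and $\bm{G}$ is positive definite. Its entries are $\sqrt{w_vw_{v'}}\,\alpha_v\bar\alpha_{v'}/(1-\alpha_v\bar\alpha_{v'})$. The equations $B(\alpha_v)=0$ thus read $\bm{G}\bm{u}=\bm{u}/\Lambda$, and so $\bm{u}^\dagger\bm{G}^{-1}\bm{u}=\Lambda$.

By definition, $\bm{G}=\bm{A}(\bm{G}+\bm{u}\bm{u}^\dagger)\bm{A}^\dagger$. Taking determinants gives $|\det\bm{A}|^2(1+\Lambda)=1$, that is, $\sum_vR_v=c$. Taking inverses gives
\begin{equation*}
\bm{A}^\dagger\bm{G}^{-1}\bm{A}=\bm{G}^{-1}-\frac{\Lambda^2}{1+\Lambda}\,\bm{u}\bm{u}^\dagger.
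\end{equation*}
Since $\Lambda^2/(1+\Lambda)=4\sinh^2c=2c\,\Pi(c)$, the diagonal of this identity completes~\eqref{eq:G}.

\subsection{Proof of~\eqref{eq:Rmin}}

We use an argument from Tur\'an's power-sum method~\cite{turan}. The function $B$ is a constant multiple of $\prod_v(z-\alpha_v)/(1-\bar\alpha_vz)$. The constant has modulus one, because $B(0)=e^{-c}=\prod_v|\alpha_v|$. Hence
\begin{equation}\label{eq:recip}
\frac1{B(z)}=\overline{B(1/\bar z)}=e^{-c}+2\sinh(c)\sum_v\frac{w_v\alpha_v}{\alpha_v-z}.
\end{equation}
Let $r_*:=\max_v|\alpha_v|$. By Chebyshev's theorem, a monic polynomial of degree $q$ has modulus at least $2(r_*/4)^q$ somewhere on the real interval $[0,r_*]$. So there is an $r$ with $0\le r<r_*$ and
\begin{equation*}
\prod_v\big|r-|\alpha_v|\big|\ge2(r_*/4)^q.
\end{equation*}
In the unit disc, $|z-\alpha|/|1-\bar\alpha z|\ge\big||z|-|\alpha|\big|$. Thus $|1/B|\le\frac12(4/r_*)^q$ on the circle $|z|=r$. By~\eqref{eq:recip}, the mean of $1/B$ on this circle is
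\begin{equation*}
e^{-c}+2\sinh(c)\sum_{v:\,|\alpha_v|>r}w_v\ \ge\ e^c\min_iw_i.
\end{equation*}
Therefore $2e^c\min_iw_i\le(4/r_*)^q$, which is~\eqref{eq:Rmin}. \hfill$\blacksquare$

\end{document}
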